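# Robust regression in polynomial time: deviation bounds under random design and lattice-based limits for unimodal errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the best non-asymptotic deviation bound that a computationally feasible regression estimator can satisfy, when the errors are independent of the covariates and have a given law $P$. The answer is governed by one curve: $J(r)$, the Fisher information of $P*\mathcal N(0,r^2)$ multiplied by $r^2$. Assume a centered sub-Gaussian design, and polynomial bounds on the coefficients and the error tails. We construct a polynomial-time estimator whose error, with probability $1-e^{-t}$, is at most the *last* point at which $J$ crosses the level $(d+t)/n$, up to logarithms in the level and a polynomially small additive term. It needs no knowledge of $P$ if the smoothed score does not oscillate too often. Conversely, assume that learning with errors is hard. For Gaussian design, polynomially growing $d$ and $t\ge d$, the bound is then optimal for every unimodal law with polynomially bounded density, up to an arbitrarily small power of $n$ in the level. At constant confidence we prove a corresponding bound for statistical query algorithms. Without computational constraints, the *first* crossing takes the place of the last. The two crossings can be polynomially far apart for the contaminated normal distribution.

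*Keywords:* quantile regression; robustness; random design; concentration inequality; adaptive estimation; learning with errors.

## 1. Introduction

### 1.1 *Deviation bounds for robust regression*

Quantile regression (Koenker & Bassett, 1978) is a linear program and requires no moments of the noise. Pan & Zhou (2021) proved that, under a sub-Gaussian random design, it satisfies

$$\|\hat\beta-\beta^*\|_\Sigma\lesssim \underline f^{-1}\sqrt{(d+t)/n}\quad\text{with probability at least }1-2e^{-t}, \tag{1.1}$$

provided $n\gtrsim L_0^2\underline f^{-4}(d+t)$. Here $\underline f$ is a lower bound for the error density at the quantile and $L_0$ is its Lipschitz constant. Dimension and confidence enter through their sum, so a failure probability of order $e^{-d}$ costs only a constant factor. Bounds of the same form are known for Huber regression (Sun *et al.*, 2020).

Inequality (1.1) exploits the error distribution near one point. An edge, a spike or a group of unusually precise observations may permit much greater accuracy. This raises a basic question: *for a given error distribution, what is the best deviation bound that a polynomial-time estimator can satisfy?*

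Without the restriction on time, the answer comes from the Fisher information (Bickel, 1982) and, in finite samples, the Hellinger distance (Birgé, 1983). The associated procedures involve non-convex searches. We show that polynomial-time estimators obey a different bound, which we identify for each unimodal law under the conditions of Section 2. The estimator attaining it generalizes the estimating equation of quantile regression: the half-line $(-\infty,0]$ is replaced by a union of intervals, chosen afresh at each resolution.

### 1.2 *Computational limits*

The closest work is Compton & Schramm (2026). For regression with a subgroup of precise observations, they identify the critical subgroup size $d^{3/4}n^{1/4}$, with an algorithm above it and a statistical query lower bound below it. They also obtain Hellinger lower bounds for symmetric unimodal errors, and adaptive estimators for symmetric log-concave errors and their mixtures. Their estimator for mixtures is not computationally efficient. Diakonikolas *et al.* (2025) prove a statistical query bound for noiseless regression with oblivious contamination, using a specially constructed discrete noise law.

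Smoothed Fisher information was used for finite-sample location estimation by Gupta *et al.* (2022). Fixed point equations involving it also describe M-estimators and message passing when $d$ is proportional to $n$ (Donoho & Montanari, 2016; Barbier *et al.*, 2019). In that regime, Celentano *et al.* (2020) prove lower bounds for first-order methods.

Our main result, Theorem 2.2, covers all polynomial-time estimators under a standard lattice assumption. It also concerns a prescribed unimodal law, which the estimator may know. The proof uses Gaussian distributions discretized along a hidden direction (Diakonikolas *et al.*, 2017; Bruna *et al.*, 2021; Gupte *et al.*, 2022). These naturally produce periodic noise, which is far from unimodal. We randomize the period from one observation to the next, so that a single tooth survives averaging. The simulated law is then close enough to the regression model in $\chi^2$-divergence for an exponential deviation bound to transfer. This change of measure goes back to Bahadur (1960); Georgiev & Hopkins (2022) make a related use of high-probability guarantees in private estimation.

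### 1.3 *Notation*

We write $\ell=\log n$ and $\|u\|_\Sigma=\|\Sigma^{1/2}u\|_2$. The variable $g$ is standard normal, independent of everything else, and $\phi$ is its density. The density of $\mathcal N(0,I_k)$ is $\phi_k$. Constants $A\ge1$ and $\gamma\in(0,1)$ are fixed. The constants $c,C$, those implicit in $\lesssim$, and the terms $o(1)$ may depend on $A$, $\gamma$ and $\upsilon_0$ below. The dimension and the error law may vary with $n$.

An estimator is *efficient* if it is computed by a randomized circuit of size polynomial in $n$, from polynomially many binary digits of the data. The circuit may depend on the error law. When describing algorithms we suppress round-off, as is customary.

## 2. Random design regression

### 2.1 *Finite sample theory under random design*

We observe $n$ independent copies of $(y,x)\in\mathbb R\times\mathbb R^d$, where

$$y=\langle x,\beta^*\rangle+\varepsilon,\qquad \varepsilon\sim P\text{ is independent of }x,\qquad \|\beta^*\|_\Sigma\le n^A. \tag{2.1}$$

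Any intercept is absorbed into $P$. Let $f_r$ be the density of $\varepsilon+rg$, and define

$$\mu_r(y)=-\frac{rf_r'(y)}{f_r(y)}=\mathbb E(g\mid\varepsilon+rg=y),\qquad J(r)=\int\mu_r^2f_r=r^2\int\frac{(f_r')^2}{f_r}.$$

The function $J$ is continuous and takes values in $(0,1]$, but it need not be monotone. Its first and last crossings of a level $\eta$ are

$$\underline r(\eta)=\inf\{r>0:J(r)\ge\eta\},\qquad \overline r(\eta)=\sup\{r>0:J(r)\le\eta\},$$

with $\inf\emptyset=\infty$ and $\sup\emptyset=0$.

**Condition 1** (Random design). The predictor has mean zero, $\Sigma=\mathbb E(xx^\intercal)$ is invertible, and $\mathbb P(|\langle u,x\rangle|>\upsilon_0\|u\|_\Sigma s)\le2e^{-s^2/2}$ for all $u\in\mathbb R^d$ and $s\ge0$.

**Condition 2** (Error distribution). Each result specifies which of the following it uses.

(a) $\mathbb P(|\varepsilon|>n^A)\le n^{-3}$.

(b) For every $r>0$ and $s\in\mathbb R$, each of $\{\mu_r>s\}$ and $\{\mu_r<s\}$ is a union of at most $d+t$ intervals.

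(c) $P$ has a unimodal density $f$ with $\sup f\le n^A$.

Part (a) allows Cauchy tails. Part (b) holds with one interval for every log-concave law, and with three for a mixture of two centered normal laws. Symmetry is never required.

The estimator has inputs $A$ and $t\ge1$. Put $N=\lceil2A\log_2n\rceil$ and form $2N$ disjoint batches of size $m=\lfloor n/(2N)\rfloor$. Let $\mathcal B_K$ be the class of unions of at most $K$ intervals, and set

$$K=\lceil d+t\rceil,\qquad \zeta=\ell^2\sqrt{(d+t)/m}.$$

Start from $\beta=0$ and $b=n^A$, and repeat the following at most $N$ times.

(i) Put $r=\ell^3b$. On two fresh batches, form $e_i=y_i-\langle x_i,\beta\rangle+rg_i$ with independent standard normal $g_i$.

(ii) On the first batch, let $\hat p_B(u)=m^{-1}\sum_iI(e_i+u\in B)$. Find $B\in\mathcal B_K$ maximizing $|\hat p_B(\ell b)^{1/2}-\hat p_B(0)^{1/2}|$. Stop if the maximum is below $\zeta$. Otherwise put $\hat c=\{\hat p_B(\ell b)-\hat p_B(0)\}/(\ell b)$.

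(iii) Using the second batch, update

$$\beta\leftarrow\beta+\hat c^{-1}\Big(\sum_ix_ix_i^\intercal\Big)^{-1}\sum_ix_iI(e_i\in B),\qquad b\leftarrow b/2.$$

Denote the final values by $(\hat\beta,\hat b)$. Step (ii) takes polynomial time. Its objective depends on two counts, and dynamic programming over the $2m$ sorted points finds all pairs of counts attainable with $K$ intervals.

**THEOREM 2.1** Assume Condition 1. Let $t\ge1$, let $n\ge n_0(\upsilon_0,A)$, and put $\eta=C(d+t)\ell^{10}/n$.

(i) For every $P$, with probability at least $1-e^{-t}$, we have $\|\hat\beta-\beta^*\|_\Sigma\le\hat b$. Under Condition 2(b), on the same event,

$$\hat b\le\overline r(\eta)+n^{-A}.$$

(ii) For every $P$ satisfying Condition 2(a), there is an efficient estimator, depending on $P$, whose error in $\|\cdot\|_\Sigma$ is at most $\overline r(\eta)+n^{-A}$ with probability at least $1-e^{-t}$.

### 2.2 *Lower bounds for efficient estimators*

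From now on $x\sim\mathcal N(0,I_d)$. Our hardness assumption is learning with errors (LWE), with a binary secret and a polynomial modulus.

**Condition 3** (Hardness of LWE). For every integer $c\ge1$ there are a modulus $q=q(k)$ with $k^c\le q\le k^{O(1)}$, and an error law on the integers in $[-qk^{-c},qk^{-c}]$, with the following property. Let $s$ be uniform on $\{-1,1\}^k$. Consider $k^c$ independent pairs $(a,\langle a,s\rangle+\text{error}\bmod q)$, with $a$ uniform on $\mathbb Z_q^k$. Every family of polynomial-size circuits distinguishes these from uniform pairs with advantage tending to zero.

This follows from the usual LWE assumption (Brakerski *et al.*, 2013; Micciancio, 2018). That assumption follows in turn if quantum circuits of polynomial size cannot approximate worst-case lattice problems within polynomial factors (Regev, 2009).

**THEOREM 2.2** Assume Conditions 2(c) and 3, and let $n^\gamma\le d,t\le n$. Suppose that $0<\rho\le n^A$ satisfies

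$$J(\rho)\le n^{-\gamma}\,t/n.$$

Then every efficient estimator $\tilde\beta$ satisfies, for all large $n$,

$$\sup_{\|\beta^*\|_2=\rho}\mathbb P\big(\|\tilde\beta-\beta^*\|_2>\rho/2\big)>e^{-t}.$$

**REMARK 2.1** Under Condition 2(a), $J(r)\ge\{\mathbb E\phi(\varepsilon/r)\}^2\ge1/20$ for $r\ge n^A$ and large $n$. We may then take $\rho=\overline r(n^{-1-\gamma}t)$. Thus, under Conditions 2(a), 2(c) and 3 and for $n^\gamma\le d\le t\le n$, the optimal deviation radius of efficient estimators lies between

$$\tfrac12\,\overline r\big(n^{-\gamma}t/n\big)\qquad\text{and}\qquad\overline r\big(C\ell^{10}t/n\big)+n^{-A}.$$

Theorem 2.2 concerns exponentially small failure probabilities, as in (1.1). We do not obtain lattice hardness at constant confidence. For that regime we give an unconditional result for a restricted class of algorithms.

A *statistical query algorithm* accesses the model through functions $\psi(x,y)\in[0,1]$. For each query it may receive any number within $\max\{1/n,\sqrt{p(1-p)/n}\}$ of $p=\mathbb E\psi$ (Feldman *et al.*, 2017).

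**THEOREM 2.3** Let $P$ satisfy Condition 2(a) and have a density bounded by $n^A$. Suppose that $n^\gamma\le d\le n$, $n^{-A}\le\rho\le n^A/2$ and $J(\rho)\le n^{-\gamma}d/n$. For every algorithm making polynomially many queries, there are $\beta^*$ with $\|\beta^*\|_2=\sqrt2\rho$ and admissible answers for which the output is within $\rho/2$ of $\beta^*$ with probability $o(1)$.

### 2.3 *Comparison with unrestricted estimators*

The next result expresses the classical Hellinger theory in terms of $J$.

**THEOREM 2.4** Assume Condition 2(c). Let $3\le t\le n$, and let $n$ be large.

(i) Some estimator, depending on $P$, has error at most $\underline r\{C(d\ell+t)/n\}$ with probability at least $1-e^{-t}$.

(ii) If $0<\rho\le\min[\underline r\{ct/(n\ell^2)\},n^A]$, every estimator has error at least $\rho$ with probability greater than $e^{-t}$, for some $\beta^*$ of norm $\rho$.

**REMARK 2.2** An exhaustive search needs enough information at the target resolution. An efficient estimator needs enough information at that resolution and at every coarser one. A computational gap therefore corresponds to a dip in the curve $J$.

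## 3. Contaminated normal errors

Consider

$$P=(1-a)\mathcal N(0,1)+a\mathcal N(0,\sigma^2),\qquad n^{-A}\le\sigma\le a\le1/2. \tag{3.1}$$

A fraction $a$ of the observations is precise, but we are not told which.

**COROLLARY 3.1** Let $x\sim\mathcal N(0,I_d)$ and $n^\gamma\le d\le n$. Under (3.1), the following hold for large $n$ at confidence $1-e^{-d}$, uniformly in $\beta^*$.

(i) If $a\ge n^\gamma(d/n)^{3/4}$, the estimator of Section 2.1 has error at most $2\sigma$, without knowing $a$ or $\sigma$.

(ii) If $a\le n^{-\gamma}(d/n)^{3/4}$ and Condition 3 holds, no efficient estimator guarantees error $n^{-\gamma}\sqrt{d/n}$, even if it knows $a$ and $\sigma$.

(iii) If $a\ge n^\gamma d/n$, an unrestricted estimator has error at most $\sigma$.

In the range common to (ii) and (iii), the data determine $\beta^*$ to precision $\sigma$, which may be any fixed negative power of $n$. Yet no efficient estimator improves polynomially on the bound (1.1) for standard normal errors. Table 1 summarizes the thresholds. Its first row uses $\underline f\asymp a/\sigma$ and $L_0\asymp a/\sigma^2$.

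TABLE 1 *Fraction of precise observations giving error $O(\sigma)$ at confidence $1-e^{-d}$, up to factors $n^\gamma$*

| Method | Sufficient fraction | Source |
|---|---|---|
| Median regression | $(d/n)^{1/2}$ | Inequality (1.1) |
| Efficient estimators | $(d/n)^{3/4}$ | Corollary 3.1(i), with a conditional converse in (ii) |
| Unrestricted estimators | $d/n$ | Corollary 3.1(iii) |

## 4. Proofs of main results

### 4.1 *Preliminaries*

**PROPOSITION 4.1** For every $P$, $r>0$ and integer $j\ge1$,

$$\int(f_r^{(j)})^2/f_r\le(j-1)!\,(2/r^2)^jJ(r/\sqrt2).$$

In the next three propositions we rescale $\varepsilon$ so that the resolution $r$ of interest equals one, and write $J=J(1)$. Define

$$p_B(u)=\mathbb P(\varepsilon+g+u\in B),\qquad J_K=\sup_{B\in\mathcal B_K:\,p_B(0)>0}\frac{p_B'(0)^2}{p_B(0)}.$$

Note that $p_B'(0)=\int_B\mu_1f_1$. Since $\mathcal B_K$ is closed under translation,

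$$|(\sqrt{p_B})'(u)|\le\sqrt{J_K}/2\qquad\text{for all }u\in\mathbb R,\ B\in\mathcal B_K. \tag{4.1}$$

**PROPOSITION 4.2** Let $J\ge1/n$ and let $n$ be large. Then $J_K\ge J/(64\ell)$ in each of two cases:

(i) Condition 2(b) holds and $K\ge d+t$;

(ii) the rescaled error satisfies $\mathbb P(|\varepsilon|>n^{2A})\le n^{-3}$, and $K\ge n^{4A+6}$.

**PROPOSITION 4.3** Let $J_K\ge1/n$, $B\in\mathcal B_K$ and $p=p_B(0)$. Then $p_B'(0)^2\le2p^2\log(1/p)$. Uniformly in $|u|\le\ell^{-2}$, we have $p_B(u)=\{1+o(1)\}p+O(n^{-4})$. If moreover $p\ge n^{-2}$, then

$$|p_B'(u)-p_B'(0)|\lesssim\ell^{-1/2}\sqrt{J_Kp}.$$

The last proposition shows that, when $J$ is small, a unimodal density is nearly flat in most windows. Put $\nu=\mathbb P(|g|>\ell)$, which is smaller than every power of $1/n$, and define

$$\lambda(y)=\inf_{|u-y|\le2\ell}f(u),\qquad h_y(u)=\{f(u)-\lambda(y)\}I(|u-y|\le\ell),\qquad M(y)=\int h_y.$$

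**PROPOSITION 4.4** If $f$ is unimodal, there is a function $\Delta\ge0$ with

$$\int\min(1,\Delta^2)f_1\lesssim\ell^2J+\nu$$

such that, whenever $\Delta(y)\le1/10$,

$$|\lambda(y)/f_1(y)-1|\le4\Delta(y)\qquad\text{and}\qquad M(y)\le48\ell\Delta(y)f_1(y).$$

These propositions are proved in the Appendix.

### 4.2 *Proof of Theorem 2.1*

By equivariance, take $\Sigma=I_d$. Condition on the earlier stages and suppose that $\delta=\beta^*-\beta$ satisfies $\|\delta\|_2\le b$, as it does initially. Rescale so that $r=1$. Then $b=\ell^{-3}$, and the shift in step (ii) is $R=\ell^{-2}$. Write $D=d+t+\ell$.

STEP 1 (Selection). The mean of $\hat p_B(u)$ is $\tilde p_B(u)=\mathbb Ep_B(u+\langle x,\delta\rangle)$. By (4.1) and Minkowski's inequality,

$$|\tilde p_B(u)^{1/2}-p_B(u)^{1/2}|\le b\sqrt{J_K}/2.$$

The relative Vapnik–Chervonenkis inequalities (Boucheron *et al.*, 2005, Theorem 5.1) give

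$$\mathbb P\Big\{\sup_{B,u}|\hat p_B(u)^{1/2}-\tilde p_B(u)^{1/2}|>s\Big\}\le8(2m+1)^{2K}e^{-ms^2/4}.$$

Hence, with probability at least $1-e^{-t-\ell}$,

$$\sup_{B,u}|\hat p_B(u)^{1/2}-p_B(u)^{1/2}|=o\big(\zeta+R\sqrt{J_K}\big). \tag{4.2}$$

If $R\sqrt{J_K}<\zeta$, then (4.1) and (4.2) show that the algorithm stops. Suppose instead that $R\sqrt{J_K}\ge\zeta$, that is,

$$J_K\ge\ell^8(d+t)/m. \tag{4.3}$$

By Proposition 4.3, sets with $p=p_B(0)<n^{-2}$ have $p_B'(0)^2/p=o(J_K)$ and $|p_B(R)^{1/2}-p^{1/2}|=O(1/n)=o(\zeta)$. For all other sets,

$$p_B(R)^{1/2}-p^{1/2}=\frac R2\Big\{\frac{p_B'(0)}{\sqrt p}+o(\sqrt{J_K})\Big\}.$$

The maximum in step (ii) is therefore $\{1+o(1)\}R\sqrt{J_K}/2$. In particular, the algorithm continues whenever $J_K\ge9\ell^8(d+t)/m$.

Under (4.3), the selected set satisfies

$$|p_B'(0)|=\{1+o(1)\}\sqrt{J_Kp},\qquad p\ge J_K/(5\ell),\qquad\hat c=\{1+o(1)\}p_B'(0). \tag{4.4}$$

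The first relation, and $p\ge n^{-2}$, follow from the preceding display. The second follows from $p_B'(0)^2\le4\ell p^2$. For the third, factor $\hat p_B(R)-\hat p_B(0)$ as a difference of squares and apply (4.2) to both factors.

STEP 2 (Contraction). Suppose that the algorithm continues, so that (4.3) and (4.4) hold. Let $W=m^{-1}\sum_ix_iI(e_i\in B)$ on the second batch. Since $\mathbb Ex=0$,

$$\mathbb EW-p_B'(0)\delta=\mathbb E\big[x\{p_B(\langle x,\delta\rangle)-p-p_B'(0)\langle x,\delta\rangle\}\big].$$

On $\{|\langle x,\delta\rangle|\le R\}$, use Proposition 4.3. The complement has probability at most $2\exp\{-\ell^2/(2\upsilon_0^2)\}$, and $|p_B'|\le1$ everywhere. Thus

$$\|\mathbb EW-p_B'(0)\delta\|_2=o(b\sqrt{J_Kp}).$$

The same split gives $\mathbb E|\langle w,x\rangle I(e\in B)|^j\le j!\,C^jp$ for unit vectors $w$ and $j\ge2$. Also $p\ge D/m$ by (4.3) and (4.4). Bernstein's inequality and a $1/2$-net of the sphere yield, with probability at least $1-e^{-t-\ell}$,

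$$\|W-\mathbb EW\|_2\lesssim\sqrt{pD/m}\lesssim\ell^{-7/2}\sqrt{J_Kp}=o(b\sqrt{J_Kp}).$$

With the same probability, $m^{-1}\sum_ix_ix_i^\intercal$ is within $C\sqrt{D/m}=o(1)$ of $I_d$ in operator norm (Wainwright, 2019, Theorem 6.5). By (4.4), the updated error is $o(b)$, and hence at most $b/2$.

A union bound over the stages proves $\|\hat\beta-\beta^*\|_2\le\hat b$, because $3Ne^{-t-\ell}\le e^{-t}$. Under Condition 2(b), Step 1 and Proposition 4.2 show that the algorithm continues whenever $J(r)>\eta$. If it stops early, then $\hat b\le r\le\overline r(\eta)$. Otherwise $\hat b\le n^{-A}$. This proves (i).

For (ii), replace step (ii) by the following rule, which does not depend on the data. Stop if $J(r)\le\eta$. Otherwise take $K=\lceil n^{4A+6}\rceil$, choose $B$ attaining $J_K$ up to a factor $1-1/n$, and set $\hat c=p_B'(0)$. Every resolution used is at least $n^{-A}$, so Proposition 4.2(ii) gives (4.3). Proposition 4.3 then gives (4.4), and Step 2 applies unchanged. The $N$ sets and constants are stored in the circuit. ∎

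### 4.3 *Proof of Theorem 2.2*

Suppose that, for infinitely many $n$, an efficient estimator fails with probability at most $e^{-t}$ for every $\beta^*$ of norm $\rho$. Rescale so that $\rho=1$, after which $\sup f\le n^{2A}$. Put

$$k=\lfloor n^{\gamma/2}\rfloor,\qquad T_0=\frac1{\ell\sqrt k},\qquad\bar T=\frac{3T_0}2,\qquad\Lambda=\frac\ell{T_0},\qquad G=\Big\{y:\Delta(y)\le\frac1{100\Lambda}\Big\}.$$

By Proposition 4.4,

$$\int_{G^c}f_1+\Lambda^2\int_G\Delta^2f_1+\nu\lesssim\chi:=k\ell^4(\ell^2J+\nu)=o(t/n). \tag{4.5}$$

For $y\in G$, the same proposition gives

$$\pi(y):=\frac{M(y)}{\bar T\lambda(y)}\le54\Lambda\Delta(y)\le1. \tag{4.6}$$

STEP 1 (The reduction). Take $n$ pairs from Condition 3 in dimension $k-1$, with $c$ sufficiently large. Add an independent uniform variable on $[0,1)$ to each coordinate, and divide by $q$. Each pair becomes a point $(\alpha,\alpha_0)$ of the torus $(\mathbb R/\mathbb Z)^k$.

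A uniform pair gives a uniform point. For an LWE pair with secret $s'$, the vector $\alpha$ is uniform and

$$\alpha_0=\langle\alpha,s'\rangle+\xi\pmod1,\qquad|\xi|\le n^{-2A-2}.$$

Write $s=(s',1)$. Convert each point into an observation, independently, as follows.

1. Draw $y$ from $f_1$ conditioned on $G$.
2. With probability $1-\pi(y)$, draw $z\sim\mathcal N(0,I_k)$.
3. Otherwise draw $u$ from $h_y/M(y)$ and $T$ uniformly from $[T_0,2T_0]$. Put
$$U=\big(\alpha,\ (y-u)/T-\alpha_0\big)\bmod1,\qquad\varsigma=1/(T\sqrt k).$$
Independently for $j\le k$, draw $Z_j\in U_j+\mathbb Z$ with probabilities proportional to $\exp\{-Z_j^2/(2\varsigma^2)\}$. Set $z=Z/\varsigma$.
4. Obtain $x$ by appending $d-k$ independent standard normal coordinates to $z$.

This procedure does not use $s'$. In Steps 2 and 3 we fix $s$ and analyze the LWE case. Write $v=\langle z,s\rangle/\sqrt k$, and let $P_s$ be the law of $(x,y)$ in (2.1) with $\beta^*=(s,0)/\sqrt k$.

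STEP 2 (The simulated law). In the third instruction,

$$\langle U,s\rangle=(y-u-T\xi)/T\pmod1.$$

Given $(\alpha,\xi,T,y)$, replacing $\xi$ by zero amounts to shifting the density of $u$ by $T\xi$. As $h_y$ is unimodal,

$$\int|h_y(\cdot+w)-h_y|\le2|w|\sup h_y.$$

Recall that $\pi/M=1/(\bar T\lambda)$ and that $f_1\le2\lambda$ on $G$. The replacement therefore changes the law of one observation, in total variation, by at most

$$Cn^{-2A-2}\int\sup_{|u-y|\le\ell}f(u)\,dy\le Cn^{-2A-2}(1+2\ell\sup f)=o(1/n).$$

We may thus take $\xi=0$. Given $(y,T)$, the density of $U$ is then

$$\frac T{M(y)}\sum_{j\in\mathbb Z}h_y\big(y-T\langle U,s\rangle+jT\big).$$

Since $\varsigma\ge\ell/2$, Poisson summation gives, uniformly in $w$,

$$\sum_{j\in\mathbb Z}\varsigma^{-1}\phi\{(w+j)/\varsigma\}=1+O(e^{-\ell^2}).$$

Also $T\langle Z,s\rangle=v$. Up to a factor $1+O(ke^{-\ell^2})$, the density of $z$ given $y$ is consequently

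$$\phi_k(z)\Big[1-\pi(y)+\frac1{\bar T\lambda(y)}\,\mathbb E_T\Big\{T\sum_{j\in\mathbb Z}h_y(y-v+jT)\Big\}\Big].$$

The term $j=0$ contributes exactly $h_y(y-v)/\lambda(y)$. The other terms are spread out by the randomness of $T$. For $j\ne0$,

$$\mathbb E_T\{Th_y(y-v+jT)\}\le\frac2{|j|}\int_{y-v+j[T_0,2T_0]}h_y.$$

The indices $j$ whose intervals contain a given point have the same sign, and their absolute values lie in some $[w,2w]$. The reciprocals of these absolute values sum to at most $3/2$. Hence the terms with $j\ne0$ total at most $3M(y)$, and the density above equals

$$\phi_k(z)\Big\{1+\frac{h_y(y-v)}{\lambda(y)}+\omega_y(v)\Big\},\qquad|\omega_y(v)|\le2\pi(y). \tag{4.7}$$

STEP 3 (Change of measure). For $|v|>\ell$, the expression in braces in (4.7) is at most $3$, so this region has probability $O(\nu)$. For $|v|\le\ell$, it equals $f(y-v)/\lambda(y)+\omega_y(v)$. Define

$$L=I(y\in G,\ |v|\le\ell)\,\frac{f_1(y)}{\lambda(y)}\Big\{1+\omega_y(v)\frac{\lambda(y)}{f(y-v)}\Big\},\qquad dQ_s=\frac{L\,dP_s}{\mathbb E_{P_s}L}.$$

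Under $P_s$, the pair $(z,y)$ has density $\phi_k(z)f(y-v)$. Step 2 therefore shows that the simulated sample is within $o(1)$ of $Q_s^n$ in total variation.

On the event in the indicator, $f(y-v)\ge\lambda(y)$. By Proposition 4.4 and (4.6), $|L-1|\lesssim\Lambda\Delta(y)$ there. Then (4.5) gives $\mathbb E_{P_s}(L-1)^2\lesssim\chi=o(1)$, and so

$$\mathbb E_{P_s}(dQ_s/dP_s)^2\le1+C\chi.$$

By the Cauchy–Schwarz inequality, the failure probability under $Q_s^n$ is at most

$$e^{-t/2}(1+C\chi)^{n/2}=e^{-t/2+o(t)}=o(1), \tag{4.8}$$

uniformly over $s\in\{-1,1\}^k$.

STEP 4 (A distinguisher). Apply one uniformly random signed permutation $O$ to the first $k$ coordinates of every $x_i$, and run the estimator. Let $O$ map the $k$th basis vector to $\kappa$ times the $j_0$th, where $\kappa=\pm1$. Accept if $\kappa\tilde\beta_{j_0}>0$.

For uniform input, $U$ is uniform and independent of $(y,u,T)$. The simulated law is then invariant under signed permutations. The transformed data are independent of $O$, so the acceptance probability is at most $1/2$.

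For LWE input, the transformed data have law $Q_{Os}^n$ up to $o(1)$. The index $j_0$ is uniform and independent of $Os$, and $(Os)_{j_0}=\kappa$. A vector within $1/2$ of $(Os,0)/\sqrt k$ has the correct sign in at least $3k/4$ of the first $k$ coordinates. By (4.8), the acceptance probability is at least $3/4-o(1)$.

It remains to bound the circuit size. For each observation, the variables $y,u,T$ and the choice between instructions 2 and 3 are independent of the input. By averaging, we can fix them without reducing the advantage and store the required digits in the circuit. No algorithm for sampling from $P$ is needed.

The remaining operations are arithmetic and one-dimensional Gaussian sampling. The coordinates of $x$ still have bounded marginal densities, so polynomial precision reproduces all digits read by the estimator with probability $1-o(1)$. The circuit has size polynomial in $n$, hence in $k$, and advantage at least $1/4-o(1)$ for infinitely many $k$. This contradicts Condition 3. ∎

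### 4.4 *Proof of Theorem 2.3*

Rescale so that $\sqrt2\rho=1$, and write $J_0=J(1/\sqrt2)$. Let $\beta^*=u$ be uniform on $\{\pm d^{-1/2}\}^d$. Under a reference law $P_0$, let $x\sim\mathcal N(0,I_d)$ and $y\sim f_1$ be independent. The event $\mathcal Y=\{|y|\le2n^{2A}\}$ has probability $1-O(n^{-3})$ under all these laws.

On $\mathcal Y$, expand the likelihood ratio $f(y-\langle x,u\rangle)/f_1(y)$ in Hermite polynomials of $\langle x,u\rangle$. Its terms $L_{u,j}$ of different degrees are orthogonal, and

$$\mathbb E_0(L_{u,j}L_{u',j})=c_j^2\langle u,u'\rangle^j,\qquad c_j^2=\int_{\mathcal Y}\frac{(f_1^{(j)})^2}{j!\,f_1}.$$

Proposition 4.1 gives $c_j^2\le2^jJ_0$ for $j\ge1$. Parseval's identity gives $\sum_jc_j^2\le4n^{2A}\sup f\lesssim n^{4A}$.

Fix a query $\psi$, with means $p_0$ and $p_u$, and put $V=p_0(1-p_0)\ge\operatorname{var}_0\psi$. Then

$$p_u-p_0=\sum_{j\ge1}F_j(u)+O(n^{-3}),\qquad F_j(u)=\mathbb E_0\{(\psi-p_0)L_{u,j}\}.$$

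The function $F_1$ is linear with coefficient norm at most $c_1\sqrt V$, so $\mathbb EF_1^2\le2J_0V/d$.

For a set $\mathcal I$ of degrees, let $F=\sum_{j\in\mathcal I}F_j$ and $H(u,u')=\sum_{j\in\mathcal I}c_j^2\langle u,u'\rangle^j$, where $u'$ is an independent copy of $u$. Two applications of the Cauchy–Schwarz inequality give

$$(\mathbb EF^2)^2\le V\,\mathbb E\{F(u)F(u')H(u,u')\}\le V\,\mathbb EF^2\,\|H\|_{L^2}.$$

Since $\|\langle u,u'\rangle^j\|_{L^2}\le C_jd^{-j/2}$, it follows for fixed $K$ that

$$\mathbb E\Big(\sum_{1\le j\le K}F_j\Big)^2\le C_Kn^{-\gamma}\frac Vn,\qquad\mathbb E\Big(\sum_{j>K}F_j\Big)^2\le C_Kn^{4A}d^{-K/2}.$$

A polynomial $F$ of degree $K$ on the cube satisfies $\|F\|_{L^p}\le(p-1)^{K/2}\|F\|_{L^2}$ for $p\ge2$ (O'Donnell, 2014, Theorem 9.21). Given any constant $c$, choose first $K$ and then $p$ large. Markov's inequality shows that

$$|p_u-p_0|\le n^{-\gamma/4}\sqrt{V/n}+n^{-2}$$

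except with probability $O(n^{-c})$.

On this event, $p_0$ is an admissible answer. If $V\le1/n$, the difference is below $1/n$. If $V>1/n$, the difference is $o(\sqrt{V/n})$ and $p_u(1-p_u)\ge V/2$.

A union bound shows that, with probability $1-o(1)$, every query may be answered from $P_0$. The output of that run is independent of $u$. By Hoeffding's inequality, it lies within $1/2$ of $u$ with probability $o(1)$. Averaging over $u$ completes the proof. ∎

### 4.5 *Proof of Theorem 2.4*

Let $\mathcal H(r)$ be the squared Hellinger distance, normalized to lie in $[0,1]$, between two models whose coefficients are at distance $r$. Let $\varpi$ be the spectral probability measure of $\sqrt f$. By Plancherel's identity,

$$\mathcal H(r)=\tfrac12\mathbb E\|\sqrt f(\cdot-rg)-\sqrt f\|_{L^2}^2=\int(1-e^{-r^2w^2/2})\,\varpi(dw).$$

Thus $\mathcal H$ is increasing. Unimodality also gives $\mathcal H(r)\le n^Ar$.

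Write $rf_r'(y)=\frac12\mathbb E[g\{f(y+rg)-f(y-rg)\}]$. Factor the difference using square roots and apply the Cauchy–Schwarz inequality. This yields

$$J(r)\le\mathbb E\big\{g^2\|\sqrt f(\cdot+rg)-\sqrt f(\cdot-rg)\|_{L^2}^2\big\}\lesssim\int\min(1,r^2w^2)\,\varpi(dw)\lesssim\mathcal H(r). \tag{4.9}$$

We use the following selection theorem (Birgé, 1983; Baraud *et al.*, 2017). From $N'$ candidate laws, one can select a law whose squared Hellinger error is at most $C\{h_*^2+(\log N'+t)/n\}$ with probability $1-e^{-t}$. Here $h_*^2$ is the smallest such error among the candidates.

Apply it to an $n^{-A-1}$-net of the parameter ball. We obtain $\mathcal H(\|\tilde\beta-\beta^*\|_2)\lesssim(d\ell+t)/n$. Together with (4.9) and monotonicity, this proves (i).

For (ii), put $\eta=ct/(n\ell^2)$, so that $J\le\eta$ on $(0,\rho]$. Since $\partial_rf_r=rf_r''$, Proposition 4.1 gives $\|\partial_r\sqrt{f_r}\|_{L^2}\le\sqrt\eta/r$ on that interval. Integrate from $r_0=\min(\rho,n^{-A-2})$ to $\rho$, and use $\|f-f_{r_0}\|_{L^1}\le2n^{-2}$. We get

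$$\|\sqrt f-\sqrt{f_\rho}\|_{L^2}\lesssim\ell\sqrt\eta+1/n.$$

Also $\|\sqrt{f_\rho}(\cdot-2\rho g)-\sqrt{f_\rho}\|_{L^2}\le|g|\sqrt\eta$. Hence $\mathcal H(2\rho)\lesssim\ell^2\eta+n^{-2}$.

Consider two opposite coefficient vectors of norm $\rho$. By Le Cam's two-point inequality, at one of them the error is at least $\rho$ with probability at least $\frac14\{1-\mathcal H(2\rho)\}^{2n}$. This exceeds $e^{-t}$ when $c$ is small. ∎

### 4.6 *Proof of Corollary 3.1*

Let $r\le1$ and $w=(r^2+\sigma^2)^{1/2}$. Write $f_r=\varphi_0+\varphi_1$ for the wide and narrow components, including their weights. Then

$$\int\frac{(f_r')^2}{f_r}\le2\int\frac{(\varphi_0')^2}{\varphi_0}+2\min\Big\{\int\frac{(\varphi_1')^2}{\varphi_1},\int\frac{(\varphi_1')^2}{\varphi_0}\Big\}\lesssim1+\min\Big(\frac a{w^2},\frac{a^2}{w^3}\Big).$$

The reverse inequality also holds. The information is at least the reciprocal of the variance. Moreover, $\varphi_0'$ and $\varphi_1'$ have the same sign, so integration over $[-w,w]$ gives the second term. Therefore

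$$J(r)\asymp r^2+\frac{r^2a^2}{w^2(w+a)}\quad(r\le1),\qquad J(r)\ge\frac12\quad(r\ge1). \tag{4.10}$$

Next, divide the equation $\mu_rf_r-sf_r=0$ by $\varphi_0$ and differentiate twice. The result is a cubic polynomial times a positive function. By Rolle's theorem, $\mu_r=s$ has at most five solutions, so Condition 2(b) holds with three intervals.

Take $t=d$. For $r\ge\sigma$, (4.10) gives $J(r)\gtrsim a^{4/3}$, and Theorem 2.1(i) proves (i). For $\rho=2n^{-\gamma}\sqrt{d/n}$, the hypothesis of (ii) gives $J(\rho)\lesssim\rho^2+a^2/\rho\lesssim n^{-\gamma}d/n$. Theorem 2.2, with $\gamma/2$ in place of $\gamma$, proves (ii). Finally, $J(\sigma)\gtrsim a$, and Theorem 2.4(i) proves (iii). ∎

## A. Proofs of Propositions 4.1–4.4

### A.1 *Proof of Proposition 4.1*

Put $s=r/\sqrt2$ and let $\varphi$ be the density of $sg$. Then $f_r=f_s*\varphi$ and $f_r^{(j)}=f_s'*\varphi^{(j-1)}$. The Cauchy–Schwarz inequality gives

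$$\frac{(f_r^{(j)})^2}{f_r}\le\frac{(f_s')^2}{f_s}*\frac{(\varphi^{(j-1)})^2}{\varphi}.$$

The two factors on the right integrate to $J(s)/s^2$ and $(j-1)!/s^{2j-2}$, respectively. ∎

### A.2 *Proof of Proposition 4.2*

With probabilities taken under $f_1$,

$$J=\int_0^\infty2s\,\mathbb P(|\mu_1|>s)\,ds.$$

The range $s\le1/(2\sqrt n)$ contributes at most $1/(4n)$. By Jensen's inequality, the range $s\ge4\sqrt\ell$ contributes at most $\mathbb E(g^2-16\ell)_+\le1/(4n)$. Some $s$ between these limits therefore satisfies $s^2\mathbb P(|\mu_1|>s)\ge J/(4\ell)$.

After a reflection if necessary, $B=\{\mu_1>s\}$ has mass $p$ with $s^2p\ge J/(8\ell)$. As $p_B'(0)\ge sp$, this proves (i).

For (ii), cover $[-2n^{2A},2n^{2A}]$ by consecutive cells of length $n^{-2A-5}$. Let $B'$ be the union of the cells contained in $\{\mu_1>s/2\}$, so that $B'\in\mathcal B_K$.

The function $-f_1'-sf_1/2$ is $(1+2\sqrt\ell)$-Lipschitz, and is at least $sf_1/2$ on $B$. Thus $B'$ contains every $y\in B$ with $|y|\le2n^{2A}$ and $f_1(y)\ge n^{-2A-3}$. The remaining points have mass at most $6n^{-3}$, whereas $p\ge1/(128n\ell^2)$. Hence $p_{B'}(0)\ge p/2$, and

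$$J_K\ge(s/2)^2p/2\ge J/(64\ell).\qquad∎$$

### A.3 *Proof of Proposition 4.3*

We have $p_B'(0)/p=\mathbb E(g\mid\varepsilon+g\in B)$. Jensen's inequality gives $\exp\{sp_B'(0)/p\}\le e^{s^2/2}/p$ for all real $s$. Optimizing in $s$ proves the first claim.

Next,

$$p_B(u)=\mathbb E\{I(\varepsilon+g\in B)e^{ug-u^2/2}\}.$$

For $|u|\le1$, the event $|g|>4\sqrt\ell$ contributes $O(n^{-4})$. This proves the second claim. It also shows that $p_B(u)\lesssim p$ for $|u|\le w:=\ell^{-1/2}$ when $p\ge n^{-2}$. By (4.1), $|p_B'|\lesssim\sqrt{J_Kp}$ on $[-w,w]$.

Differentiating the Gaussian density gives $\sup|p_B^{(j)}|\le\sqrt{j!}$. Let $\Pi$ be the Taylor polynomial of $p_B'$ at zero of degree $\lceil\ell\rceil$. On $[-w,w]$, for large $n$, both $|p_B'-\Pi|$ and $|p_B''-\Pi'|$ are at most

$$w^{\lceil\ell\rceil}\le n^{-2}\le\sqrt{J_Kp}.$$

Bernstein's inequality for polynomials states that

$$|\Pi'(u)|\le\frac{\deg\Pi}{\sqrt{w^2-u^2}}\,\sup_{[-w,w]}|\Pi|.$$

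Thus $|p_B''(u)|\lesssim\ell^{3/2}\sqrt{J_Kp}$ for $|u|\le w/2$. Integrating over an interval of length at most $\ell^{-2}$ proves the last claim. ∎

### A.4 *Proof of Proposition 4.4*

Define

$$\Omega(y)=\int_{-3\ell}^{3\ell}|(\sqrt{f_1})'(y+w)|\,dw,\qquad e(y)=\int_{|w|\ge\ell}f(y-w)\phi(w)\,dw,$$

$$\Delta(y)=\frac{\Omega(y)}{\sqrt{f_1(y)}}+\frac{e(y-3\ell)+e(y+3\ell)}{f_1(y)}+\nu.$$

We have $\int\Omega^2\le9\ell^2J$ and $\int e=\nu$. Applying $\min(1,s^2)\le s$ to the last two terms of $\Delta$ proves the integral bound.

Fix $y$ with $\Delta=\Delta(y)\le1/10$, and write $\lambda=\lambda(y)$. On $[y-3\ell,y+3\ell]$,

$$|f_1/f_1(y)-1|\le3\Delta.$$

By unimodality, $f\le\lambda$ on at least one of the half-lines outside $[y-2\ell,y+2\ell]$. For the corresponding sign,

$$f_1(y\pm3\ell)\le\lambda+e(y\pm3\ell).$$

Hence $\lambda\ge(1-4\Delta)f_1(y)$. Also $f_1(y)\ge(1-\nu)\lambda$. These two inequalities give the first pointwise bound.

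For the second, let $\kappa(u)=\mathbb P(|u+g-y|\le\ell)$. Then $\kappa\ge1/3$ on $[y-\ell,y+\ell]$, and its integral over $[y-2\ell,y+2\ell]$ is at least $2\ell(1-\nu)$. Therefore

$$\frac{M(y)}3\le\int_{y-2\ell}^{y+2\ell}(f-\lambda)\kappa\le\int_{y-\ell}^{y+\ell}f_1-2\ell(1-\nu)\lambda\le16\ell\Delta f_1(y).\qquad∎$$
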